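# Non-elementary Lower Bounds for Evaluating Quantitative Bipolar Argumentation Frameworks with Disjoint Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Alfano et al. introduced the semantics drl, ddrl and mqe for Quantitative Bipolar Argumentation Frameworks (QBAFs). They showed that drl and mqe are evaluated in linear time on acyclic QBAFs, and singled out as well behaved the QBAFs in which every argument lies on at most one cycle. We study how far efficient evaluation extends into this class.

If the only cycles are self-supports, all three semantics converge. On these QBAFs, the cost of approximating a final strength under drl has a sharp threshold in its rational parameter γ, at 2/3 for sum normalization and at 1 for max normalization. The problem is polynomial below the threshold, equivalent to PosSLP at it, and non-elementary above it. The non-elementary bound is unconditional. It also holds for ddrl with γ ≥ 6 and smoothing parameter k ≥ 3, and for mqe with sum normalization if disjoint mutual attacks are allowed as well.

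## 1 Introduction

A QBAF describes a debate by a graph of attacks and supports, together with an initial strength for each argument. A modular semantics updates all strengths repeatedly, and the limit gives the final strengths [Mossakowski and Neuhaus, 2018]. One pass suffices on an acyclic graph. On cyclic graphs, convergence and running time are usually guaranteed by showing that the update is a contraction [Potyka, 2019].

Alfano et al. [2026a] replaced the difference between support and attack by an aggregation that also depends on their ratio. This turns the quadratic energy semantics qen [Potyka, 2018] into a new semantics, mqe. With a clamped linear influence function it gives drl, and with a smoothed clamp it gives ddrl. Their Proposition 3 gives linear-time evaluation of acyclic QBAFs. Their Theorem 3 states that ddrl converges, for every γ, whenever each argument lies on at most one cycle. That statement needs a restriction.

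**Example 1.** Let two arguments of initial strength 1 attack each other, and take ddrl with γ = 4 and k = 100. Their common strength $x$ is updated to a value within 0.004 of $\max\{0,1-2x\}$. It therefore alternates between $[0.9,1]$ and $[0,0.004]$. □

We show that the statement does hold when all cycles are self-supports. Even then, the new aggregation has an effect that the plain difference lacks.

**Example 2.** Let an argument of initial strength 1/2 support itself and have one attacker of strength 1. Under drl with sum normalization and γ = 1, its strength follows the map $x\mapsto x(3-x)/(2+2x)$. The value 0 is fixed, but every positive value is driven to 1/3. With the plain difference, the map would be $x\mapsto x/2$. □

Such an argument detects an arbitrarily small disturbance. Our main construction makes the existence of that disturbance depend on a computation whose length is a tower of exponentials.

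**Contributions.**

- We prove that drl, ddrl and mqe converge on every QBAF whose only cycles are self-supports (Theorem 1).
- On these QBAFs, we prove that approximating a final strength within a fixed constant is non-elementary, and that the iteration can need a tower of $\Omega(n)$ exponentials many steps on $n$ arguments. This holds for drl with rational γ > 2/3 (sum) or γ > 1 (max), and for ddrl with rational γ ≥ 6 and k ≥ 3 (Theorem 2).
- We prove the same bounds for mqe with sum normalization, on convergent QBAFs in which every argument lies on at most one cycle. On this class qen is polynomial, so the change of aggregation alone causes the jump.
- We show that the range for drl is exact. With self-supports as the only cycles, evaluation is polynomial below the threshold and equivalent to PosSLP at it (Proposition 1 and Theorem 3).

## 2 Preliminaries

A QBAF is a tuple $\Delta=\langle A,R,S,\tau\rangle$. It has a finite set $A$ of $n$ arguments, disjoint attack and support relations $R,S\subseteq A\times A$, and initial strengths $\tau:A\to[0,1]$. We call it *cycle-disjoint* if every argument lies on at most one directed cycle, and *almost acyclic* if its only cycles are self-supports.

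Strengths evolve by
$$\rho^0(a)=\tau_a,\qquad \rho^{t+1}(a)=\iota\big(\tau_a,\delta(P,N)\big),$$
where $P$ and $N$ are the total strengths of the supporters and attackers of $a$ at step $t$. The final strength is $\rho(a)=\lim_t\rho^t(a)$.

**Aggregation.** For $q\in\{\max,\mathrm{sum}\}$, let
$$\delta(P,N)=\frac{(P-N)\,|P-N|}{q(P,N)},\qquad \delta(0,0)=0 .$$
Then $\delta(N,P)=-\delta(P,N)$, and for $P>N$ we have
$$(\partial_P\delta,\,-\partial_N\delta)=\begin{cases}\dfrac{P-N}{P^2}\,(P+N,\ 2P)& q=\max,\\[2mm] \dfrac{P-N}{(P+N)^2}\,(P+3N,\ 3P+N)& q=\mathrm{sum}.\end{cases}\tag{1}$$
Thus δ is nondecreasing in $P$ and nonincreasing in $N$. Its slope has absolute value at most 1 in the larger variable and at most $c_q$ in the smaller, where $c_{\max}=2$ and $c_{\mathrm{sum}}=3$.

**Influence.** Write $[z]=\min\{1,\max\{0,z\}\}$ and $\beta=\gamma/2$, where γ > 0.

- For drl, $\iota(\tau,d)=[\tau+\beta d]$.
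- For ddrl, $\iota(\tau,d)=\frac12\big(1+D_k(2\tau-1+\gamma d)\big)$, where $D_k(z)=\frac1k\ln\frac{1+e^{k(z+1)}}{1+e^{k(z-1)}}-1$. This function is odd, $0<D_k'<1$, and $D_k'(0)=\tanh(k/2)$.
- For mqe, $\iota(\tau,d)=\tau/(1+d^2)$ if $d\le0$, and $\iota(\tau,d)=1-(1-\tau)/(1+d^2)$ otherwise.

All three satisfy the duality $\iota(1-\tau,-d)=1-\iota(\tau,d)$. The semantics qen is mqe with $P-N$ in place of δ.

**Evaluation.** The semantics and its rational parameters are fixed. An instance of EVAL consists of a QBAF with rational initial strengths on which the computation converges, an argument $\mathtt g$, and an integer $m$ in unary. The task is to output a rational within $2^{-m}$ of $\rho(\mathtt g)$.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(H+1)=2^{\mathrm{tow}(H)}$. The class TOWER consists of the problems decidable in time $\mathrm{tow}(p(n))$ for some elementary $p$. Hardness for it refers to elementary reductions [Schmitz, 2016].

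**Parallel edges.** Our constructions use up to $C$ parallel edges, of either sign, between arguments in different strongly connected components, where $C$ is a constant. To remove them, replace each argument by $C$ twins. Let twin $i$ of $a$ receive its edges from twins $i,i+1,\dots$ (mod $C$) of each parent. Twins have equal strengths at all steps, and both classes of QBAFs are preserved.

## 3 Convergence Analysis

The next proof adapts the comparison argument for first-order difference equations over Hardy fields [Boshernitzan, 1984].

**Theorem 1.** *Under drl, ddrl and mqe, with any parameters, the computation converges on every almost acyclic QBAF.*

*Proof.* The updates are definable in the real exponential field, which is o-minimal [Wilkie, 1996]. Order the arguments topologically, ignoring self-supports, and let $X_t$ list the strengths of the first $j$ of them. We prove by induction on $j$ that, for every definable set, membership of $X_t$ in it is eventually constant. The case $j=0$ is trivial.

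Write $X_{t+1}=G(X_t)$, and $x_{t+1}=F(X_t,x_t)$ for the next argument. The function $F$ is nondecreasing in $x$. By cell decomposition [van den Dries, 1998], membership of $(X,x)$ in a definable set is determined by finitely many definable conditions on $X$ and by the signs of $x-h(X)$, for finitely many definable $h:[0,1]^j\to[0,1]$.

Fix such an $h$. By induction, the sign of $F(X_t,h(X_t))-h(G(X_t))$ is eventually constant. If it is positive, then from some step on $x_t\ge h(X_t)$ implies $x_{t+1}>h(X_{t+1})$. The negative case is symmetric. If it is zero, both weak inequalities between $x_t$ and $h(X_t)$ persist. In each case the sign of $x_t-h(X_t)$ is eventually constant, which completes the induction.

In particular, each strength eventually stays on one side of any given number, so it converges. □

For small γ, convergence is fast. The convergence condition below for drl is covered by Proposition 1 of the revised paper of Alfano et al. [2026b]. The proof is the contraction argument of Potyka [2019] in a weighted norm.

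**Proposition 1.** *Consider qen, or drl or ddrl with $\gamma<2/c_q$. On cycle-disjoint QBAFs, $O(n+m)$ steps give error at most $2^{-m}$, and EVAL is solvable in polynomial time.*

*Proof.* Each update is λ-Lipschitz in each parent, where $\lambda<1$. Indeed, $\lambda=3\sqrt3/8$ works for qen and $\lambda=\beta c_q$ for the others. Each argument has at most one parent in its own strongly connected component.

Order the components topologically, and let $p(a)$ count the arguments in components before that of $a$. For $K>1$, use the norm $\max_a|x_a|K^{-p(a)}$. The update has Lipschitz constant at most $\lambda(1+1/(K-1))$ in this norm, which is below 1 for a large constant $K$. The norm is within a factor $K^n$ of the maximum norm. Hence $O(n+m)$ steps, each rounded to $O(n+m)$ bits, suffice. □

## 4 A Non-elementary Lower Bound

**Theorem 2.** *Fix one of the following semantics:*

- *(a) drl, with either $q$ and rational $\gamma>2/c_q$;*
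- *(b) ddrl, with either $q$, $k\ge3$ and rational $\gamma\ge6$;*
- *(c) mqe, with $q=\mathrm{sum}$.*

*There are constants $y_0<y_1$ such that the following holds for every deterministic Turing machine $M$. From a word $I$ and an integer $H\ge1$ in unary, one can build in polynomial time a QBAF Δ with an argument $\mathtt g$ such that:*

1. *Δ has $O(|I|+H)$ arguments, bounded in-degree, and initial strengths in a fixed finite set of rationals. It is almost acyclic in cases (a) and (b), and cycle-disjoint in case (c).*
2. *The computation converges. If $M$ accepts $I$ within $\mathrm{tow}(H)$ steps, then $\rho(\mathtt g)\ge y_1$. Otherwise $\rho(\mathtt g)=y_0$.*
3. *In either case, $\rho^t(\mathtt g)=y_0$ and $\|\rho^{t+1}-\rho^t\|_\infty\le4^{-t}$ for $2\le t<\mathrm{tow}(H)$.*

*In case (a), one can take $y_0=0$ and $y_1=1$.*

For a machine that accepts at once, item 3 says that the iteration appears to converge geometrically to a wrong value for $\mathrm{tow}(H)$ steps. Item 2 gives a bound for all algorithms.

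**Corollary 1.** *In each case of Theorem 2, EVAL on the stated class is TOWER-hard for a fixed precision $m$. No algorithm solves it in time $\mathrm{tow}(o(n))$.*

*Proof.* Take $2^{-m}<(y_1-y_0)/3$. For hardness, let $H$ be an elementary function of $|I|$. For the time bound, the time hierarchy theorem gives a language decidable in time $\mathrm{tow}(|I|+O(1))$ but not in time $O(\mathrm{tow}(\lfloor|I|/2\rfloor))$. Theorem 2 reduces it to instances with $n=O(|I|)$. □

The rest of this section proves Theorem 2. An integer will be represented by the time between two small pulses. Pulse amplitudes cancel in all comparisons, so we never need an update to be exactly linear. Sections 4.1–4.3 apply to all three semantics with any rational γ > 0.

### 4.1 Signals

An argument with no parents and initial strength 1/2 keeps that strength. We call it a *constant*.

Call a rational $d$ *admissible* if $|d|\le1/\gamma$ (drl, ddrl) or $|d|\le1$ (mqe). Set $\tau(d)=(1-\gamma d)/2$ or $\tau(d)=(1-d|d|)/2$, respectively. Then
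$$\tau(d)\in[0,1],\qquad\tau(-d)=1-\tau(d),\qquad \iota(\tau(d),d)=\tfrac12 .$$
For admissible $d\neq0$, the function $\iota(\tau(d),\cdot)$ is smooth near $d$. Its derivative at $d$ is β for drl, $\beta\tanh(k/2)$ for ddrl, and $|d|/(1+d^2)$ for mqe. In each case the derivative is positive, bounded, and the same for $d$ and $-d$.

**Definition 1.** A real sequence $w$ is a *basic signal* if two multisets of arguments have total strengths $1+w_t$ and $1-w_t$ at every step $t\ge0$. A *signal* is an integer combination of basic signals. Its *weight* is the sum of the absolute values of the coefficients.

If $x$ has weight at most $P\in\frac12\mathbb N$, then padding with constants gives a multiset of total strength $P+x_t$.

**Lemma 1.** *Let $P,N\in\frac12\mathbb N$ with $d=\delta(P,N)$ admissible. Let $x,y$ be signals of weights at most $P,N$. Without creating cycles, one can add a basic signal $w$ with*
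$$w_0=0,\qquad w_{t+1}=\iota\big(\tau(d),\delta(P+x_t,N+y_t)\big)-\tfrac12 .$$
*If $x$ has weight at most $P-1$, one can replace $x_t$ by $x_t+w_t$ at the cost of one self-support.*

*Proof.* Add arguments $a^+$ and $o^+$ of initial strength $\tau(d)$. Give $a^+$ total support $P+x_t$ and total attack $N+y_t$. Give $o^+$ total support $P$ and total attack $N$. Add $a^-$ and $o^-$, of initial strength $1-\tau(d)$, with the same parents as $a^+$ and $o^+$ but with attacks and supports exchanged.

For $t\ge1$, the arguments $o^\pm$ have strength 1/2, and by duality $a^\pm$ have strengths $1/2\pm w_t$. So $\{a^+,o^-\}$ and $\{a^-,o^+\}$ have totals $1\pm w_t$. This also holds at $t=0$. For the last claim, replace two constant supporters of $a^+$ by $a^+$ and $o^-$, and change the attackers of $a^-$ accordingly. □

The aggregation function lets us multiply signals and test their signs.

**Lemma 2.** *Fix an integer $W\ge1$. Given sufficiently small signals $x,y$ of total weight at most $W$, one can add the following signals without creating cycles. Both vanish at step 0.*

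1. *A product, of weight 3. Its value at step $t+1$ is $\kappa x_ty_t(1+O(|x_t|+|y_t|))$, for a constant $\kappa>0$.*
2. *A rectification $x^{+}$, of weight at most 2. Its value at step $t+1$ is zero if $x_t\le0$, and is positive and $O(x_t)$ otherwise.*

*Proof.* Choose a positive integer $B$ such that $d=4W/B$ is admissible. Put $Q=8B(2W+x)$ and $\alpha=8W+2x$. Use total support and attack
$$(Q,\ Q-\alpha)\ \text{ for }q=\max,\qquad \Big(\frac{Q+\alpha}2,\ \frac{Q-\alpha}2\Big)\ \text{ for }q=\mathrm{sum}.\tag{2}$$
The coefficients of $x$ are integers, and each constant term is at least $W$ times the absolute value of its coefficient. So Lemma 1 applies. The aggregate is $\alpha^2/Q=d+4x^2/Q$. The output is therefore a smooth function $\sigma(x)$ with $\sigma(0)=0$ and $\kappa:=\sigma''(0)>0$. The product is
$$\sigma(x+y)-\sigma(x)-\sigma(y)=\int_0^x\!\!\int_0^y\sigma''(u+v)\,dv\,du .$$

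For rectification under drl and ddrl, apply (2) again with the same $Q$ and with $\alpha=-2x$. Call the output $\tilde\sigma(x)$. Its aggregate is $4x^2/Q$ for $x\le0$, and is negative for $x>0$. These semantics satisfy $\iota(\tau(d),d+z)=\iota(\frac12,z)$. Hence $\sigma(x)-\tilde\sigma(x)$ is zero for $x\le0$ and positive for $x>0$.

For rectification under mqe, take the strength of an argument with initial strength 0, support $W+x_t$ and attack $W$. Its dual has the complementary strength at every step, so this is a basic signal. □

### 4.2 Pulses

We obtain powers of 2 from the asymmetry between the two slopes in (1). Let $(P_j,N_j)$ be $(j+1,j-1)$ for $q=\max$, and $(2j+3,2j-1)$ for $q=\mathrm{sum}$. Put $d_j=\delta(P_j,N_j)$ and
$$f_j(x)=\iota\big(\tau(d_j),\delta(P_j+x,N_j)\big)-\tfrac12,\qquad \bar f_j(x)=\iota\big(\tau(-d_j),\delta(N_j+x,P_j)\big)-\tfrac12 .$$
Both functions are smooth near 0 and vanish there. By (1), their derivatives at 0 are positive, tend to 0 as $j\to\infty$, and satisfy $\bar f_j'(0)/f_j'(0)=(j+1)/j$. Also $d_j\to0$.

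Fix $J\ge4$ such that, for all $j\ge J$, $d_j$ is admissible and both derivatives are below 1/8. Then
$$\prod_{j=J}^{2J-1}\frac{\bar f_j'(0)}{f_j'(0)}=2.\tag{3}$$
For $J\le j<2J$ and small $x>0$, both $f_j(x)$ and $\bar f_j(x)$ lie in $(0,x/8]$.

From now on, $\varepsilon>0$ is a small constant. The construction uses finitely many types of components, and all $O$-constants depend only on these types and on the semantics. A single ε therefore meets all the smallness requirements below.

**Definition 2.** A *pulse at time $a$* is a basic signal that vanishes except at step $a$, where its value lies in $(0,\varepsilon4^{-a}]$. A *code* of $x\in\mathbb N$ starting at $a$ is a pair of pulses at times $a$ and $a+x$.

To get a pulse at time 0, take $o^+$ and $o^-$ from Lemma 1 with $(P,N)=(j,j+1)$ and $j$ large, and add a constant to each. The amplitude is $\tau(d)-\frac12\in(0,\varepsilon]$. Applying $f_J$ through Lemma 1 turns a pulse at $a$ into a pulse at $a+1$. We call this operation *delaying*.

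To a pulse $w$ at time $a$, Lemma 1 lets us attach the following *responses*, for $J\le j<2J$:
$$F^j_t=f_j(F^j_{t-1})+w_t,\qquad \bar F^j_t=\bar f_j(\bar F^j_{t-1})+w_t,\qquad L_t=f_J(L_{t-1}+F^J_{t-1}).$$
Here all values at step −1 are zero. Each response has weight at most 2 and vanishes before step $a$. For $t\ge a$, define
$$\ell_a(t)=\frac{L_t}{F^J_t},\qquad \eta_a(t)=\prod_{j=J}^{2J-1}\frac{\bar F^j_t}{F^j_t}.$$

**Lemma 3.** *At step $t$, all responses lie in $[0,\varepsilon4^{-t}]$. Uniformly for $t\ge a$,*
$$\ell_a(t)=t-a+O(\varepsilon4^{-a}),\qquad \eta_a(t)=2^{t-a}\big(1+O(\varepsilon4^{-a})\big).$$

*Proof.* Let θ be the amplitude of the pulse, and put $i=t-a$. By induction, $F^j_t$ and $\bar F^j_t$ lie in $(0,\theta8^{-i}]$, and $0\le L_t\le i\theta8^{-i}$. This gives the first claim.

Since $f_j(x)=f_j'(0)x(1+O(x))$ and $\sum_tF^j_t=O(\theta)$, we have $F^j_t=\theta f_j'(0)^i(1+O(\theta))$. The same holds with bars, so (3) gives the estimate for $\eta_a$.

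Finally, $\ell_a(a)=0$ and
$$\ell_a(t+1)=(\ell_a(t)+1)\big(1+O(\theta4^{-i})\big).$$
This gives $\ell_a(t)\le2i$. The accumulated additive error is then $O\big(\theta\sum_i(i+1)4^{-i}\big)=O(\theta)$. □

The quotients $\ell_a$ and $\eta_a$ are not signals, but we can test the sign of a polynomial in them. An *ε-perturbation* of such a polynomial at step $t$ is obtained by multiplying each monomial by its own factor $1+O(\varepsilon4^{-t})$.

**Lemma 4.** *Let $p$ be a fixed integer polynomial in the quotients of finitely many pulses, the latest of which is at time $b$. Let $z\in\mathbb N$. Suppose that all ε-perturbations of $p$ are positive for $b\le t\le b+z$ and negative for $t>b+z$. Then a component of constant size, independent of $z$ and of the pulse times, produces a code of $z$ starting at $b+D_p$, for a constant $D_p\ge1$.*

*Proof.* Each quotient has equally many responses in its numerator and denominator. Clearing denominators therefore turns $p$ into a homogeneous polynomial in the responses. Multiply it by a positive power of the response $F^J$ of the pulse at $b$, so that its degree becomes a power of two, say $2^D$. For $t\ge b$, these operations multiply $p$ by a positive number.

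Compute each monomial by a complete binary tree of products, using Lemma 2 with $W=6$ throughout. Every monomial is delayed by $D$ steps and multiplied by $\kappa^{2^D-1}(1+O(\varepsilon4^{-t}))$. Let $v$ be the integer combination of the results. For $t\ge b$, the value $v_{t+D}$ has the sign of an ε-perturbation of $p$. Before step $b+D$, the signal $v$ is zero, because every monomial contains a response of the pulse at $b$.

The signal $v^+$, delayed once, is positive exactly on the steps from $b+D+2$ to $b+z+D+2$. The signal $(-v)^+$ is positive exactly from step $b+z+D+2$ on. Both vanish elsewhere. Their product, delayed once, is a basic signal that is nonzero only at step $b+z+D+4$. Its value there is positive and $O((\varepsilon4^{-b-z})^2)$, so it is a pulse when ε is small. Delaying the pulse at $b$ by $D_p=D+4$ steps completes the code. □

### 4.3 Arithmetic on Codes

**Lemma 5.** *Given codes of $x=(x_1,\dots,x_r)$, a component of constant size produces a code of either of the following:*

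1. *$\lfloor U(x)/V(x)\rfloor$, for fixed integer polynomials $U,V$, provided that $U(x)\ge0$ and $V(x)\ge1$;*
2. *$2^{x_1}$.*

*The new code starts after all pulses built before this component.*

*Proof.* We first show how to copy a code. Let $(a,a+y)$ be a code, and let there be a pulse at $b\ge a+y$. By Lemma 3, at step $t=b+u$ every ε-perturbation of
$$2(\ell_a-\ell_{a+y}-\ell_b)+1$$
equals $2(y-u)+1+O(\varepsilon)$. Lemma 4 gives a code of $y$ starting at $b+D_0$, for a fixed $D_0$.

Let $T$ be the latest time of a pulse built so far. Using that pulse, copy the input codes and the code $(0,T)$. With $s=T+D_0$, we get pulses at times $s$, $s+x_i$ and $b:=s+T$. Note that $x_i\le T\le s$. Put $\omega=\varepsilon4^{-s}$. At step $t=b+u$, for every $u\ge0$, Lemma 3 gives
$$X_i:=\ell_s-\ell_{s+x_i}=x_i+O(\omega),\qquad \ell_b=u+O(\omega).$$

For item 1, take $p=2(U(X)-\ell_bV(X))+1$, and put $Z=U(x)-uV(x)$. Let $e$ bound the degrees of $U$ and $V$. Every ε-perturbation of $p$ equals
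$$2Z+1+O\big(\omega s^e(u+1)\big)+O\big(\varepsilon4^{-t}t^{e+1}\big).$$
Since $u\le uV(x)\le|Z|+O(s^e)$, the error is $O(\varepsilon)(1+|Z|)$.

For item 2, take $p=2(\eta_s-\ell_b\eta_{s+x_1})+\eta_{s+x_1}$, and put $Z=2^{x_1}-u$. After division by $2^{t-s-x_1}$, every ε-perturbation equals $2Z+1+O(\omega(2^{x_1}+u))$. Since $2^{x_1}+u\le2^{s+1}+|Z|$, the error is again $O(\varepsilon)(1+|Z|)$.

In both cases $Z$ is an integer, so $|2Z+1|\ge(1+|Z|)/2$. For small ε, the sign is therefore positive when $Z\ge0$ and negative otherwise. Lemma 4 applies. □

We use the following basis theorem [Marchenkov, 2007; see also Mazzanti, 2002]: *every Kalmár elementary function is obtained by composition from $x+y$, $\max\{x-y,0\}$, $\lfloor x/y\rfloor$ and $2^x$*, where $\lfloor x/0\rfloor=0$.

Finitely many instances of Lemma 5 give these functions. Addition, exponentiation and the constant 1 are immediate. The number $z=\lfloor(2x+1)/(x+y+1)\rfloor$ is the indicator of $x\ge y$, and $\max\{x-y,0\}=(x-y)z$. If $z$ is instead the indicator of $y\ge1$, then $\lfloor x/y\rfloor=\lfloor xz/(y+1-z)\rfloor$.

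Build a code of the number with binary expansion $1I$, using $O(|I|)$ additions. Build a code of $\mathrm{tow}(H)$, using $H$ exponentiations. The predicate "$M$ accepts $I$ within $y$ steps" is Kalmár elementary. So $O(1)$ further operations give a code $(s,s+\chi)$, where $\chi\in\{0,1\}$ is its value at $y=\mathrm{tow}(H)$.

Delay the first pulse of this code, multiply it by the second, and delay the product. The result is a basic signal $w$ such that
$$w\equiv0\ \text{ if }\chi=0,\qquad w\text{ is a pulse at a time after }\mathrm{tow}(H)\ \text{ if }\chi=1.\tag{4}$$
The QBAF built so far is almost acyclic and has $O(|I|+H)$ components of finitely many types. By Lemmas 2 and 3, all its signals are $O(\varepsilon4^{-t})$. For small ε, no strength changes by more than $4^{-t}$ from step $t\ge1$ to the next.

### 4.4 Amplifying the Last Pulse

We use one elementary fact. Let $f$ be a continuous nondecreasing self-map of $[0,1]$, with a fixed point $y_0<1$ at which its right derivative exceeds 1. Then $f$ has a least fixed point $y_*>y_0$. Orbits starting in $(y_0,y_*]$ converge to $y_*$, and orbits starting above $y_*$ converge to a limit of at least $y_*$.

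In cases (a) and (c), add an argument $\mathtt u$ with initial strength 0, support $1+w_t$ and attack 1. By (4), its strength is always 0 if χ = 0, and is positive at exactly one step if χ = 1.

*Case (a).* Let $N=\min\{1,1/\beta\}$. Add an argument $\mathtt z$ of initial strength $\beta N$. It is supported by itself and by $\mathtt u$, and attacked by a parentless argument of strength $N$.

An argument of initial strength 1 that is attacked by enough constants has strength 0 from step 1 on. Let enough such arguments attack $\mathtt z$, so that $\rho^1(\mathtt z)=0$. For $t\ge1$ we then have
$$\rho^{t+1}(\mathtt z)=f\big(\rho^t(\mathtt z)+\rho^t(\mathtt u)\big),\qquad f(y)=[\beta N+\beta\delta(y,N)].$$
Here $f(0)=0$ and $f'(0^+)=\beta c_q>1$. Thus $\rho(\mathtt z)=0$ if χ = 0, and $\rho(\mathtt z)\ge y_*$ if χ = 1. Give $\mathtt g$ initial strength 0 and $\lceil1/(\beta y_*)\rceil$ supports from $\mathtt z$. Then $\rho(\mathtt g)=\chi$.

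*Case (b).* Since β ≥ 3, there is $Q\in\{\frac52,\frac72,\dots\}$ with $\beta/2\le Q<0.9\beta$. Choose $P\in\frac12\mathbb N$ and $N=P+\frac12$ with $q(P,N)=Q$. Then $P\ge1$, and $d=\delta(P,N)=-1/(4Q)$ is admissible.

Apply the self-supporting form of Lemma 1 with $x=0$ and $y=-w$, and let $\mathtt g=a^+$. Its strength is 1/2 from step 1 until the pulse, if there is one, which raises it. Apart from that step, it follows a nondecreasing map with fixed point 1/2. By (1), the slope there is at least $\beta\tanh(k/2)/Q$. This exceeds 1, as $\tanh(3/2)>0.9$. Take $y_0=1/2$ and $y_1=y_*$.

*Case (c).* Add mutually attacking arguments $\mathtt g$ and $\mathtt g'$ of initial strength 0. Let $\mathtt u$ support $\mathtt g$ and attack $\mathtt g'$. Give each of $\mathtt g$ and $\mathtt g'$ the following further parents:

- parentless supporters of total strength 99/98;
- a parentless attacker of strength 1/441;
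- an attacker of initial strength 2/9 that is itself attacked by six constants, and so has strength 1/45 from step 1 on.

At step 0, the total attack on each is $2/9+1/441=11/49$. Since $\delta(99/98,11/49)=1/2$, both have strength 1/5 at step 1. Since $1/5+1/45=2/9$, they keep this strength as long as $\mathtt u$ has strength 0.

Except when $\mathtt u$ is positive, each is updated from the other, from step 1 on, by the nonincreasing map $h(y)=\iota\big(0,\delta(99/98,\,y+6/245)\big)$. By (1),
$$h'(1/5)=-\frac{16}{25}\cdot\frac{203}{121}<-1.$$
Apply the elementary fact to $f=h\circ h$ and $y_0=1/5$. If χ = 1, then $\mathtt u$ moves $\mathtt g$ slightly above 1/5 and $\mathtt g'$ slightly below it. For small ε, the strength of $\mathtt g$ then lies in $(1/5,y_*)$ at two consecutive steps. Its even and odd subsequences both converge to $y_1:=y_*$, and the strength of $\mathtt g'$ converges to $h(y_*)$.

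In all three cases, the arguments added here have constant strengths from step 2 until the pulse. All remaining arguments converge by Theorem 1. This proves Theorem 2. □

## 5 The Critical Value

For drl, only $\gamma=2/c_q$ remains. This includes γ = 1 with $q=\max$. The problem PosSLP asks whether a straight-line program over $\{+,-,\times\}$, starting from 1, computes a positive integer. It lies in the counting hierarchy, and hence in PSPACE [Allender et al., 2009].

**Theorem 3.** *Under drl with $\gamma=2/c_q$, EVAL on almost acyclic QBAFs is polynomial-time Turing equivalent to PosSLP. Hardness holds even if $\rho(\mathtt g)\in\{0,1\}$.*

*Proof.* Here $\beta=1/c_q$. The final strength of a self-supporting argument is a fixed point $x^*$ of $F(x)=[\tau+\beta\delta(P+x,N)]$, where $P,N\le n$ come from earlier arguments.

By (1), the slope of $\beta\delta(P+x,N)$ is at most $1-\beta(P+x)/N$ if $P+x<N$, and at most β otherwise. In both cases it is at most $1-x/(3n)$. Integrating gives
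$$|F(x)-x|\ge\frac{(x-x^*)^2}{6n}\qquad(0\le x\le1).\tag{5}$$
In particular, the fixed point is unique.

*Upper bound.* With a PosSLP oracle, polynomially many rational operations and comparisons take polynomial time, by storing numerators and denominators as straight-line programs [Allender et al., 2009].

Let $\zeta_0=2^{-2^K}$. Square roots of polynomially bounded numbers can be approximated within $\zeta_0$ by $\mathrm{poly}(K,n)$ such operations. For a number below $\zeta_0^2$, return 0. Otherwise, scale it into $[1,4]$ by a power of 4 found by binary search, and apply $O(K+\log n)$ Newton steps.

Process the arguments in topological order. Suppose the earlier final strengths are known within ζ, where $\zeta_0\le\zeta\le1$. An argument without self-support is then evaluated within $n\zeta$. For a self-supporting one, we know a map $\tilde F$ of the same form as $F$, with data $\tilde P,\tilde N$, such that $|\tilde F-F|\le n\zeta$. Its fixed point is 0, 1, or a solution of
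$$(x-\tau)\,q(\tilde P+x,\tilde N)=\beta(\tilde P+x-\tilde N)\,|\tilde P+x-\tilde N| .$$
On each side of $x=\tilde N-\tilde P$, this is a quadratic equation whose leading coefficient is a nonzero constant.

Approximate the real roots of both quadratics within $\zeta_0$, and clamp them to $[0,1]$. Among these numbers, 0 and 1, choose the $x$ minimizing $|\tilde F(x)-x|$. This function is 1-Lipschitz, so the minimum is at most $\zeta_0$. By (5), $|x-x^*|\le4n\sqrt\zeta$. After $n$ arguments the error is at most $16n^2\zeta_0^{2^{-n}}$, which is below $2^{-m-1}$ for some $K=O(n+m)$. A binary search then yields the output bits.

*Lower bound.* We amplify a small gap by repeated square roots, following Etessami and Yannakakis [2009].

Using $c_q$ parallel edges for each parent, acyclic components compute $1-x$, $[x+y]$ and $[x-y]=[1-(1-x)-y]$ on final strengths. Halves and squares come from the identities
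$$\tfrac x2=\beta\delta(x,0),\qquad x^2=\beta\delta(2,\,2(1-x))\qquad(q=\max),$$
$$\tfrac x2=\beta\delta(15x,9x),\qquad x^2=\beta\delta\big(3\cdot\tfrac{1+x}2,\ 3\cdot\tfrac{1-x}2\big)\qquad(q=\mathrm{sum}).$$
Products follow from $xy=2\big((\frac{x+y}2)^2-(\frac x2)^2-(\frac y2)^2\big)$.

Represent each value of a program with $r$ gates as $(a-b)/d$, with $a,b,d\in[0,1]$. Start from the triple $(1,0,1)$. For a sum and a product use, respectively,
$$\tfrac12(a_1d_2+a_2d_1,\ b_1d_2+b_2d_1,\ d_1d_2),\qquad \tfrac12(a_1a_2+b_1b_2,\ a_1b_2+a_2b_1,\ d_1d_2),$$
halving before adding. Negation exchanges $a$ and $b$. At the output, $d\ge2^{1-2^r}$. Hence $v=[a-b]$ is at least $2^{-2^r}$ if the output is positive, and is 0 otherwise.

Now take a self-supporting argument with initial strength β, an attacker of strength 1, and a supporter of strength $v/2$. Let $y$ be its strength plus $v/2$. For $y\le1$, the fixed-point equation reads
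$$\frac v2=\frac{y^2}2\quad(q=\max),\qquad \frac v2=\frac{4y^2}{3(1+y)}\quad(q=\mathrm{sum}).$$
It has a solution with $\sqrt v/2\le y\le\sqrt v$, which by uniqueness gives the final strength. Repeating this component $r$ times maps 0 to 0, and maps every $v\ge2^{-2^r}$ to at least 1/8. Three clamped doublings give a goal whose final strength is 1 if the output is positive, and 0 otherwise. □

## 6 Discussion and Conclusion

For drl on almost acyclic QBAFs, the results cover every rational γ > 0.

| | Polynomial time | Equivalent to PosSLP | TOWER-hard |
|---|---|---|---|
| $q=\mathrm{sum}$ | γ < 2/3 | γ = 2/3 | γ > 2/3 |
| $q=\max$ | γ < 1 | γ = 1 | γ > 1 |

Above the threshold, no elementary running-time guarantee is possible on any class that contains the almost acyclic QBAFs. By item 3 of Theorem 2, stopping when successive iterates are close can also give the opposite verdict, for any fixed tolerance.

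The earlier negative examples of Mossakowski and Neuhaus [2018] and Potyka [2019] show divergence, whereas all our hard instances converge. Outside argumentation, saturated-linear recurrent networks simulate Turing machines by using unrestricted feedback [Siegelmann and Sontag, 1995]. The closest architecture to ours is the recurrent neural cascade, whose only cycles are self-loops. Knorozova and Ronca [2024] determine the regular languages that sign and tanh cascades with positive recurrent weights recognize, using a convergence property similar to Theorem 1. Representing numbers by pulse times is an idea from spiking networks [Maass, 1996], and multiplying through the second derivative of a smooth activation is a standard device [Lin et al., 2017].

Our lower bounds concern the worst case. They use exact arithmetic and exactly chosen initial strengths, and say nothing about random instances. We do not know whether EVAL is computable in the three cases of Theorem 2. Its complexity on cycle-disjoint QBAFs also remains open for ddrl with $2/c_q\le\gamma<6$, and for mqe with $q=\max$.

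## References

- G. Alfano, S. Greco, L. La Cava, F. Parisi, I. Trubitsyna (2026a). Double Rectified Linear Unit-based Modular Semantics for Quantitative Bipolar Argumentation Framework. arXiv:2605.02551, version of May 2026.
- G. Alfano, S. Greco, L. La Cava, F. Parisi, I. Trubitsyna (2026b). Ratio-Sensitive Gradual Semantics for Quantitative Bipolar Argumentation Frameworks. Revised version of arXiv:2605.02551, in which mqe is called rqe.
- E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, P. B. Miltersen (2009). On the complexity of numerical analysis. *SIAM J. Comput.* 38(5).
- M. Boshernitzan (1984). "Orders of infinity" generated by difference equations. *Amer. J. Math.* 106(5).
- L. van den Dries (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.
- K. Etessami, M. Yannakakis (2009). Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *J. ACM* 56(1).
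- N. A. Knorozova, A. Ronca (2024). On the expressivity of recurrent neural cascades. *AAAI*. arXiv:2312.09048.
- H. W. Lin, M. Tegmark, D. Rolnick (2017). Why does deep and cheap learning work so well? *J. Stat. Phys.* 168.
- W. Maass (1996). Lower bounds for the computational power of networks of spiking neurons. *Neural Computation* 8(1).
- S. S. Marchenkov (2007). Superpositions of elementary arithmetic functions. *J. Appl. Ind. Math.* 1(3), 351–360.
- S. Mazzanti (2002). Plain bases for classes of primitive recursive functions. *Math. Log. Q.* 48(1).
- T. Mossakowski, F. Neuhaus (2018). Modular semantics and characteristics for bipolar weighted argumentation graphs. arXiv:1807.06685.
- N. Potyka (2018). Continuous dynamical systems for weighted bipolar argumentation. *KR*.
- N. Potyka (2019). Extending modular semantics for bipolar weighted argumentation. *AAMAS*. arXiv:1809.07133.
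- S. Schmitz (2016). Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory* 8(1).
- H. T. Siegelmann, E. D. Sontag (1995). On the computational power of neural nets. *J. Comput. Syst. Sci.* 50(1).
- A. J. Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9(4).
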